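# A SHORT PROOF OF THE LOCAL CONVERGENCE OF AN ULM–NEWTON-LIKE METHOD IN A BANACH SPACE, WITH A CORRECTED RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local convergence theorem of Argyros and George for an inverse-free Ulm–Newton-like method, with a corrected condition on the radius. The proof is one induction with a constant bound. It uses only center conditions on the derivative and allows any initial residual smaller than one. A correction is unavoidable, since the method can fail inside the published ball even for $F(x)=x$. The published radius is recovered when the residual parameter $\lambda$ is at most $1/4$, and whenever the original induction can be closed with a constant bound.

*2020 Mathematics Subject Classification.* 65J15, 65H10, 47J25.
*Key words and phrases.* Ulm's method; Banach space; Local convergence; Center conditions.

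## 1. Introduction

Let $\mathcal B_1,\mathcal B_2$ be Banach spaces, and let $F:\Omega\subseteq\mathcal B_1\to\mathcal B_2$ be continuously Fréchet-differentiable. We wish to approximate a solution $x_*$ of

$$F(x)=0 \tag{1.1}$$

without inverting any linear operator.

Ulm [8] and Moser [4] replaced the inverse in Newton's method by an approximation $B_n$, updated by one step of the Schulz iteration [6]. We consider the variant

$$x_{n+1}=x_n-B_nF(x_n),\qquad B_{n+1}=2B_n-B_nA_{n+1}B_n, \tag{1.2}$$

where $B_0\in L(\mathcal B_2,\mathcal B_1)$ and $A_n\in L(\mathcal B_1,\mathcal B_2)$ approximates $F'(x_n)$. The choice $A_n=F'(x_n)$ gives Ulm's method, whose local convergence in finite dimensions was studied by Păvăloiu [5]. As we recall, (1.2) was treated under Lipschitz conditions in [7], which we have not been able to consult.

Argyros and George [2, Theorem 2.3] state that, under generalized center conditions, (1.2) converges from a ball around $x_*$ when $\|I-B_0A_0\|\le d_0<\lambda^2<1$. Their argument follows the residual $I-B_nA_n$. It therefore needs the invertibility of $A_n$ and bounds on $A_n^{-1}$, $B_n$ and $A_{n+1}-A_n$.

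The argument closest to ours is due to Amat, Grau-Sánchez, Hernández-Verón and Rubio [1, Section 3], who treat a Moser–Steffensen method under a center-Lipschitz condition. They follow $I-B_nF'(x_*)$ instead, and the identities (2.8) and (2.9) below underlie their estimates. They use five coupled scalar sequences and a second induction to prove monotonicity. Their conditions force $\varepsilon(1+\varepsilon)^2<1$ for $\varepsilon=\|I-B_0F'(x_*)\|$.

We combine their residual with the affine invariant normalization $F'(x_*)=I$ (see [3]). The bound $\|I-B_n\|\le\lambda$ then controls $\|B_n\|$ as well, and it reproduces itself. No majorizing sequences, inverses of $A_n$ or differences $A_{n+1}-A_n$ are needed.

Our theorem differs from that of [2] in one necessary respect. **With the radius given in [2], the convergence assertion is false in general.** We prove the same conclusion for every $\lambda\in(0,1)$, under fewer hypotheses on the operators, with the radius determined by (2.5) below.

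Section 2 contains the proof and the comparison with [2]. Section 3 contains the counterexamples.

## 2. Local Convergence Analysis

We write $U(x,r)$ for the open ball with center $x$ and radius $r$. Fix $q\ge0$ and continuous nondecreasing functions $w_0,w:[0,\infty)\to[0,\infty)$ vanishing at $0$. Put

$$h(t)=q\Big(1+\int_0^1w(\theta t)\,d\theta\Big)t+w_0(t).$$

Then $h$ is continuous and nondecreasing, and $h(0)=0$. We abbreviate $J=F'(x_*)$ and $e_n=\|x_n-x_*\|$.

The assumptions on $F$ and $A_n$ enter only through two estimates.

**Lemma 2.1.** *Let $F:\Omega\subseteq\mathcal B_1\to\mathcal B_2$ be continuously Fréchet-differentiable. Suppose that $F(x_*)=0$, $J^{-1}\in L(\mathcal B_2,\mathcal B_1)$, $U:=U(x_*,\gamma)\subseteq\Omega$ for some $\gamma>0$, and*

$$\|J^{-1}(F'(x)-J)\|\le\min\{w_0(\|x-x_*\|),\,w(\|x-x_*\|)\}\quad\text{for }x\in U, \tag{2.1}$$

$$\|J^{-1}(A_n-F'(x_n))\|\le q\,\|J^{-1}F(x_n)\|\quad\text{whenever }x_n\in U. \tag{2.2}$$

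*If $x_n\in U$, then*

$$\|J^{-1}F(x_n)-(x_n-x_*)\|\le h(e_n)e_n,\qquad \|J^{-1}A_n-I\|\le h(e_n). \tag{2.3}$$

*Proof.* We have

$$J^{-1}F(x_n)-(x_n-x_*)=\int_0^1J^{-1}\big[F'(x_*+\theta(x_n-x_*))-J\big](x_n-x_*)\,d\theta .$$

Bounding the integrand by means of $w_0$ gives the first estimate. Bounding it by means of $w$ gives $\|J^{-1}F(x_n)\|\le(1+\int_0^1w(\theta e_n)\,d\theta)e_n$. Hence, by (2.1) and (2.2),

$$\|J^{-1}A_n-I\|\le q\|J^{-1}F(x_n)\|+w_0(e_n)\le h(e_n).\qquad\square$$

We can now prove the main result.

**Theorem 2.2.** *Assume the hypotheses of Lemma 2.1. Let $\lambda\in(0,1)$, and suppose that*

$$\|I-B_0A_0\|\le\lambda^2, \tag{2.4}$$

$$\lambda^2+(1+\lambda)^2h(\gamma)\le\lambda. \tag{2.5}$$

*If $x_0\in U(x_*,\gamma)$, then the sequence $\{x_n\}$ given by (1.2) is well defined, stays in $U(x_*,\gamma)$ and converges to $x_*$. Moreover, for all $n\ge0$,*

$$\|I-B_nF'(x_*)\|\le\lambda,\qquad \|x_{n+1}-x_*\|\le\frac{2\lambda}{1+\lambda}\,\|x_n-x_*\|. \tag{2.6}$$

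For each $\lambda\in(0,1)$, condition (2.5) holds for all sufficiently small $\gamma>0$.

*Proof.* Replacing $F,A_n,B_n$ by $J^{-1}F,\ J^{-1}A_n,\ B_nJ$ preserves (1.2), the points $x_n$, the hypotheses and the conclusions. So we may assume that $J=I$. Put $\delta=h(\gamma)$, and note that $\delta<1$ by (2.5). We show by induction that

$$x_n\in U,\qquad \varepsilon_n:=\|I-B_n\|\le\lambda. \tag{2.7}$$

Since $I-B_0=(I-B_0A_0)+B_0(A_0-I)$, estimates (2.3) and (2.4) give $\varepsilon_0\le\lambda^2+(1+\varepsilon_0)\delta$. By (2.5), $\lambda\ge\lambda^2+(1+\lambda)\delta$. Subtracting gives $(1-\delta)(\varepsilon_0-\lambda)\le0$, so (2.7) holds for $n=0$.

Assume (2.7) for some $n$. Then $\|B_n\|\le1+\lambda$. The identity

$$x_{n+1}-x_*=(I-B_n)(x_n-x_*)-B_n\big[F(x_n)-(x_n-x_*)\big], \tag{2.8}$$

together with (2.3) and (2.5), gives

$$e_{n+1}\le\big(\lambda+(1+\lambda)\delta\big)e_n\le\Big(\lambda+\frac{\lambda-\lambda^2}{1+\lambda}\Big)e_n=\frac{2\lambda}{1+\lambda}\,e_n .$$

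Thus $x_{n+1}\in U$, and (2.3) applies to $A_{n+1}$. The identity

$$I-B_{n+1}=(I-B_n)^2+B_n(A_{n+1}-I)B_n \tag{2.9}$$

now gives $\varepsilon_{n+1}\le\lambda^2+(1+\lambda)^2\delta\le\lambda$. This completes the induction and proves (2.6). Since $2\lambda/(1+\lambda)<1$, we have $x_n\to x_*$. $\square$

The rest of the paper compares this result with [2], whose constants we now recall. Let

$$\varphi(t)=\Big[q\Big(1+\int_0^1w(\theta t)\,d\theta\Big)+w_0(t)\Big]t,\qquad \sigma(t)=\frac{2h(t)}{1-\varphi(t)}.$$

In the notation of [2], $\sigma(t)=\alpha(t)\beta(t)$. Let $\rho$ be the least positive root of $\varphi(t)=1$, and let $\rho_0$ be the least root of $\sigma(t)=\lambda$ in $(0,\rho)$. Choose $r_0\in(0,\rho)$, and put

$$s=\sigma(r_0),\qquad Q(t)=\big(t+(1+t)s\big)^2 .$$

Let $\rho_+$ be the positive root of $Q(t)=\lambda^2$, whose existence requires $s<\lambda$. In [2], the leading coefficient of $Q$ is $(1+s)^2$ in the proof but is printed as $1+s$ in the definition of $\rho_+$. Everything below holds for either value of $\rho_+$.

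Theorem 2.3 of [2] asserts that $\{x_n\}$ is well defined, stays in $U(x_*,\gamma)$ and converges to $x_*$ when $x_0\in U(x_*,\gamma)$ and

$$\gamma<\gamma_0:=\min\{\rho_+,\rho_0,r_0\},\qquad \|I-B_0A_0\|\le d_0<\lambda^2. \tag{2.10}$$

The value of $d_0$ matters only in Section 3. Besides conditions implying those of Lemma 2.1, that theorem assumes:

- $q<1$, and $x_n\in U(x_*,r_0)\subseteq\Omega$ for all $n$;
- a further continuity condition on $F'$, with a function $w_2$;
- $\|A_n^{-1}\|\le1/(1-\varphi_1(e_n))$, where $\varphi_1$ is $\varphi$ with $w_0,w$ replaced by a modulus of continuity $w_1$ of $J^{-1}F'$.

In print, the last bound continues with "$<\varphi_1(r_1)$", where $\varphi_1(r_1)=1$. This can never hold and would make the theorem vacuous, so we disregard it as a misprint.

**Corollary 2.3.** *Assume the hypotheses of Lemma 2.1 and (2.10). Then the conclusion of [2, Theorem 2.3] holds, without the additional assumptions just listed, in each of the following cases:*

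(a) *$h(\gamma)\le\lambda(1-\lambda)/(1+\lambda)^2$, which holds for every $\gamma$ in (2.10) if $r_0$ is small enough;*

(b) *$\lambda\le1/4$;*

(c) *$\|I-B_0A_0\|\le t$ and $Q(t)\le t$ for some $t\in(0,1)$.*

*Proof.* Case (a) is Theorem 2.2. In case (b), $\gamma<\rho_0$ gives $2h(\gamma)\le\sigma(\gamma)<1/4$. Hence (2.4) and (2.5) hold with $1/3$ in place of $\lambda$.

In case (c), put $\mu=\sqrt t$. Since $s\ge2h(\gamma)$ and $(1+\mu)^2\le2(1+t)$, we have

$$\mu^2+(1+\mu)^2h(\gamma)\le t+(1+t)s=\sqrt{Q(t)}\le\mu .$$

So Theorem 2.2 applies with $\mu$ in place of $\lambda$. $\square$

**Remark 2.4.**

(a) The induction step in [2] passes from a bound $t$ on $\|I-B_kA_k\|$ to the bound $Q(t)$ on the next residual. It is applied there with $t=\gamma$, although the induction hypothesis supplies only $t=\lambda^2$. This step reproduces a constant bound $t$ exactly when $Q(t)\le t$. Thus Corollary 2.3(c) covers every such repair of the original induction.

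(b) Under the hypotheses of Theorem 2.2, $B_n\to F'(x_*)^{-1}$ and the convergence of $\{x_n\}$ is superlinear. Indeed, (2.9) gives $\varepsilon_{n+1}\le\lambda\varepsilon_n+4h(e_{n+1})$. Hence $\limsup\varepsilon_n\le\lambda\limsup\varepsilon_n$, and so $\varepsilon_n\to0$. By (2.8), $e_{n+1}\le(\varepsilon_n+2h(e_n))e_n$.

## 3. Numerical Examples

We show that (2.10) does not ensure convergence. In [2], $d_0$ is set equal to $\gamma_0$, but the symbol $\gamma_0$ has two meanings there. It denotes both the minimum in (2.10) and the number

$$\|I-B_0A_0\|^2+2\|I-B_0A_0\|\,\|A_1-A_0\|+\|B_0\|^2\|A_1-A_0\|^2. \tag{3.1}$$

We give one example for each meaning of $d_0$. In both, $\mathcal B_1=\mathcal B_2=\Omega=\mathbb C$, operators are multiplications by complex numbers, and

$$F(x)=x,\qquad x_*=0,\qquad w_0=w=w_1=w_2=0,$$

$$q=0.01,\qquad\lambda=0.9999,\qquad r_0=1,\qquad\gamma=0.96,\qquad x_0=0.95 .$$

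Then $\varphi(t)=\varphi_1(t)=h(t)=t/100$, $\rho=100$, $s=2/99$ and $\rho_0=100\lambda/(2+\lambda)>33$.

For $t\ge0$, both versions of the quadratic defining $\rho_+$ lie between $(t+s)^2$ and $Q(t)$. Since $0.96+1.96s<0.9996<\lambda$ and $0.98+s>1$, we obtain

$$\gamma=0.96<\rho_+=\min\{\rho_+,\rho_0,r_0\}<0.98<\lambda^2 .$$

All conditions on $F'$ hold trivially. Apart from the condition on $d_0$, it remains to check that

$$|x_n|<1,\qquad |A_n-1|\le|x_n|/100\qquad(n\ge0). \tag{3.2}$$

These inequalities also imply $|A_n^{-1}|\le1/(1-\varphi_1(|x_n|))$.

**Example 3.1.** Let $d_0$ be the minimum in (2.10). Put $\omega_0=e^{2\pi i/3}$, $\omega_{n+1}=\omega_n^2$, and

$$t_0=0.976,\quad t_1=0.978,\quad t_2=0.982,\quad t_3=0.989,\quad t_n=1\ \ (n\ge4).$$

Define

$$B_n=1-t_n\omega_n,\qquad A_0=\frac{1-0.96\,\omega_0}{B_0},\qquad A_{n+1}=1+\frac{(t_{n+1}-t_n^2)\,\omega_{n+1}}{B_n^2}.$$

These numbers satisfy (2.9), which is equivalent to the second equation of (1.2). The first equation becomes $x_{n+1}=t_n\omega_nx_n$. Therefore

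$$0.95\ge|x_n|\ge0.95\,t_0t_1t_2t_3>0.88\qquad(n\ge0).$$

Since $\operatorname{Re}\omega_n=-1/2$, we have $|B_n|^2=1+t_n+t_n^2>2.92$. The differences $t_{n+1}-t_n^2$ are $0.025424$, $0.025516$, $0.024676$, $0.021879$, and then $0$. Hence

$$|A_0-1|=\frac{0.016}{|B_0|}<\frac{0.016}{1.7}<\frac{|x_0|}{100},\qquad |A_{n+1}-1|<\frac{0.0256}{2.92}<0.0088<\frac{|x_{n+1}|}{100}.$$

Thus (3.2) holds, and $|1-B_0A_0|=0.96<d_0<\lambda^2$. Yet $\{x_n\}$ does not converge to $0$.

For the same $F$, $q$ and initial residual $0.96$, Theorem 2.2 with $\lambda=0.98$ guarantees convergence whenever $|x_0|<0.49$. For these data, its radius is therefore within a factor of two of the best possible one.

**Example 3.2.** Let $d_0$ be the number (3.1). Take $B_0=1.99$, $A_1=200/199$, and $A_n=1$ for $n\ne1$. Then $x_1=-0.9405$ and $B_1=B_0(2-A_1B_0)=0$. Consequently, $B_n=0$ and $x_n=x_1$ for all $n\ge1$.

Condition (3.2) holds because $1/199<0.009405$. Also,

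$$|1-B_0A_0|=0.99<d_0=0.99014\ldots<\lambda^2 .$$

Again, $\{x_n\}$ does not converge to $0$.
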